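# Apprenticeship Learning from One Trajectory without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider apprenticeship learning in a known average-reward Markov decision process when the data is a single trajectory. Existing guarantees need independent episodes or depend on a mixing time. We assume only that each candidate reward has an optimal bias function of span at most $H$. For any convex class of $d$-dimensional linear rewards, we give a polynomial-time method, Corrected Feature Matching, whose expected gain is at most $\varepsilon$ below that of the demonstrator after $\tilde O(Hd/\varepsilon)$ steps. The demonstrator may be suboptimal and history dependent, and the bound does not depend on the number of states or actions. For the Euclidean ball and the simplex, we show that the minimax trajectory length is
$$\tilde\Theta\Big(\frac H\varepsilon\min\{d,\varepsilon^{-2}\}\Big).$$
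The classical $\varepsilon^{-2}$ complexity therefore becomes $\varepsilon^{-1}$ in low dimension and $\varepsilon^{-3}$ in high dimension. The lower bounds hold even for ergodic processes and deterministic optimal experts.

## 1 Introduction

An apprentice watches a demonstrator act in a Markov decision process (MDP). It knows the dynamics and a class containing the reward, and it must find a policy that does about as well as the demonstrator. In a continuing task there are no resets, so the apprentice sees one long trajectory. We ask how long that trajectory must be.

The standard method estimates the demonstrator's feature expectations and then matches them. Apart from horizon factors, Abbeel and Ng [1] use $\tilde O(d/\varepsilon^2)$ independent trajectories, and Syed and Schapire [19] use $O(\varepsilon^{-2}\log d)$ for weights in the simplex. The exponent cannot be improved when only features are observed [12].

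Faster rates are known in several settings with observed actions. For deterministic experts in tabular episodic MDPs, Rajaraman et al. [14, 15] obtain $1/\varepsilon$ bounds that grow with the number of states. They use the known dynamics to improve the estimate of the expert's value, as do Swamy et al. [18]. Joshi et al. [9] need $O(\varepsilon^{-1}\log M)$ optimal demonstrations for $M$ candidate rewards in a contextual bandit. Schlaginhaufen and Kamgarpour [16] prove fast rates for entropy-regularized inverse reinforcement learning, with constants that depend on the curvature of the loss. All of these results use resets.

Under the average-reward criterion, mixing has taken the place of resets. Zahavy et al. [21] assume ergodicity and a simulator of the expert. The tabular bounds of Ciosek [6] and Smith et al. [17] depend on the expert's mixing time. In forward reinforcement learning, such quantities can be replaced by the span of the optimal bias [2, 22], which may be far smaller. To our knowledge, the corresponding complexity of apprenticeship learning has remained open. The difficulty is that a trajectory that has not mixed need not resemble any behavior that can be sustained, so its features may be impossible to match.

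### 1.1 Main contributions

**A fast rate from one trajectory**: Corrected Feature Matching (CFM) loses $O(Hd\log^3 n/n)$ in expected gain against any demonstrator observed for $n$ steps (Theorem 3.3). It has a polynomial-time implementation (Proposition 3.4).

**The minimax length**: This rate is optimal up to logarithms for every convex body of dimension at least three, once $\varepsilon$ is small. For the ball and the simplex we also determine the high-dimensional regime, where the rate is $\tilde\Theta((H/n)^{1/3})$ (Corollary 4.3).

**Finite classes**: An optimal expert with one of $M$ known rewards can require $\Omega(HM/\varepsilon)$ steps (Theorem 4.4). The logarithmic dependence on $M$ in [9] thus does not extend to this setting.

## 2 Background and problem setting

### 2.1 Average-reward MDPs with linear rewards

The MDP has finitely many states and actions and a transition kernel $P$. We write $Ph(s,a)=\sum_{s'}P(s'|s,a)h(s')$. Rewards have the form $r_\theta(s,a)=\langle\theta,\varphi(s,a)\rangle$, where $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$. Features take values in
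$$\mathcal X=\{x:|\langle\theta,x\rangle|\le1\text{ for all }\theta\in\Theta\}.$$
For the unit Euclidean ball, $\mathcal X$ is the same ball. For the probability simplex, $\mathcal X=[-1,1]^d$. The gain of a policy $\pi$ from a fixed initial state is
$$\rho^\pi_\theta=\liminf_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=1}^T r_\theta(s_t,a_t).$$

**Assumption 2.1.** There is a known $H\ge1$ such that, for every $\theta\in\Theta$, the equation
$$\rho(\theta)+h(s)=\max_a\{r_\theta(s,a)+Ph(s,a)\}\quad\text{for all }s\tag{1}$$
has a solution with $\max h-\min h\le H$.

Every communicating MDP satisfies this for some $H$. The scalar $\rho(\theta)$ is the optimal gain, and any deterministic stationary policy that is greedy in (1) attains it [13, Chapter 8].

Let $\mathcal K$ be the convex hull of the long-run average feature vectors of deterministic stationary policies. Each $\mu\in\mathcal K$ is realized by a *mixed policy*, which draws one such policy at the start and has gain $\langle\theta,\mu\rangle$. Hence $\rho(\theta)=\max_{\mu\in\mathcal K}\langle\theta,\mu\rangle$ is convex and continuous, with values in $[-1,1]$.

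We need a measurable choice of bias. Let $h_\theta$ be the least nonnegative function for which every *gap*
$$g_\theta(s,a)=\rho(\theta)+h_\theta(s)-r_\theta(s,a)-Ph_\theta(s,a)$$
is nonnegative. It is the increasing limit of the iteration $h\mapsto\max\{0,\max_a(r_\theta-\rho(\theta)+Ph)\}$ started at zero, so it is Borel in $\theta$. The iterates stay below any nonnegative solution of (1). Thus $0\le h_\theta\le H$ and $0\le g_\theta\le H+2$.

Along any sequence of states and actions, telescoping gives
$$\sum_{i=t+1}^{t+m}\big[r_\theta(s_i,a_i)+Ph_\theta(s_i,a_i)-h_\theta(s_{i+1})\big]
=m\rho(\theta)-\sum_{i=t+1}^{t+m}g_\theta(s_i,a_i)+h_\theta(s_{t+1})-h_\theta(s_{t+m+1}).\tag{2}$$

### 2.2 Apprenticeship learning from one trajectory

The learner knows $P,\varphi,\Theta,H$ and observes $s_1,a_1,\dots,s_n,a_n,s_{n+1}$. Given the history through $a_i$, the state $s_{i+1}$ has law $P(\cdot|s_i,a_i)$. The initial state and the rule for choosing actions are arbitrary. The learner never observes rewards.

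The *shortfall* of its output $\hat\pi$ is
$$\rho^E_\theta-\mathbb E\rho^{\hat\pi}_\theta,\qquad\text{where}\quad\rho^E_\theta=\frac1n\,\mathbb E\sum_{i=1}^nr_\theta(s_i,a_i).$$
An *optimal expert* for $\theta$ is greedy for a solution of (1) with span at most $H$. Telescoping then gives $\rho^E_\theta\ge\rho(\theta)-H/n$. In that case the *suboptimality* $\rho(\theta)-\mathbb E\rho^{\hat\pi}_\theta$ exceeds the shortfall by at most $H/n$.

Let $n^*(\Theta,H,\varepsilon)$ be the least $n$ for which some learner has shortfall at most $\varepsilon$ for all MDPs and features satisfying Assumption 2.1, all demonstrators, and all $\theta\in\Theta$.

## 3 Corrected Feature Matching for a single trajectory

Given an estimate $U(\theta)$ of the demonstrator's total reward, we use the matching rule of [19], also used in [15]. It returns the mixed policy of
$$\hat\mu\in\arg\min_{\mu\in\mathcal K}\max_{\theta\in\Theta}\{U(\theta)/n-\langle\theta,\mu\rangle\}.\tag{3}$$
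The following lemma shows that an unbiased estimate is good enough as long as it does not greatly exceed the optimal reward.

**Lemma 3.1 (Matching).** Let $U$ be a bounded random affine function on $\Theta$ with $\mathbb EU(\theta)=n\rho^E_\theta$ for all $\theta$. Then, for every reward in the class, the shortfall of (3) is at most
$$\frac1n\,\mathbb E\max_{\theta\in\Theta}\{U(\theta)-n\rho(\theta)\}.$$

The proof is in Appendix A.1.

The observed total reward is affine and unbiased, but transition noise can push it far above $n\rho(\theta)$. The left side of (2) is a classical martingale control variate estimator [5, 8]. It is unbiased and never exceeds $n\rho(\theta)+H$, but it is not affine in $\theta$.

We therefore replace $h_\theta$ by its affine least-squares fit. The fit is taken under a distribution that favors the rewards currently overestimated. Each change of fit breaks the telescoping in (2) and costs about $H$, so we refit only after enough gap has accumulated to pay for it.

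Densities on $\Theta$ are taken with respect to Lebesgue measure on its affine hull. For a density $w$, we write $\mathbb E_w$, $\mathrm{sd}_w$ and $\|\cdot\|_w$ for the mean, standard deviation and $L^2(w)$ norm. We write $\Pi_w$ for the orthogonal projection in $L^2(w)$ onto affine functions of $\theta$.

**Algorithm 1: Corrected Feature Matching (CFM)**

1. Set $\Lambda=1+\log n$, $\eta=1/(600H\Lambda^2)$, $U_0=0$ and $t=0$.
2. While $t<n$, run one *epoch*:
   - **Weight step**: Let $w(\theta)\propto\exp\{\eta(U_t(\theta)-t\rho(\theta))\}$. Let $\kappa=\min\{2,d/(\eta t)\}$, with $\kappa=2$ when $t=0$.
   - **Regression step**: For all $s,a$, compute an affine function $\theta\mapsto f_\theta(s)$ approximating $\Pi_w h_\cdot(s)$, and a number $\hat g(s,a)$ approximating $\mathbb E_wg_\theta(s,a)$.
   - **Correction step**: For $i=t+1,t+2,\dots$, set
$$U_i(\theta)=U_{i-1}(\theta)+r_\theta(s_i,a_i)+Pf_\theta(s_i,a_i)-f_\theta(s_{i+1}).$$
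   Stop after the first $i$ with $\sum_{j=t+1}^i(\hat g(s_j,a_j)+\kappa)\ge10H$ or $i=n$. Then set $t=i$.
3. **Matching step**: Return (3) with $U=U_n$.

Exact integration satisfies the next assumption. The tolerance is there to allow sampling.

**Assumption 3.2.** Each regression step uses only the data processed so far and independent randomness. For all $s,a$,
$$\|f_\cdot(s)-\Pi_wh_\cdot(s)\|_w\le1/n,\qquad|\hat g(s,a)-\mathbb E_wg_\theta(s,a)|\le1/n.$$

**Theorem 3.3.** Under Assumptions 2.1 and 3.2, for every $n\ge2$, every demonstrator and every $\theta\in\Theta$, CFM satisfies
$$\rho^E_\theta-\mathbb E\rho^{\hat\pi}_\theta\le\frac{2400\,Hd\,(1+\log n)^3}{n-1}.$$

The proof is in Appendix A.3.

**Remark.** The main observation is that gaps are nonnegative and bounded, while $w$ is log-concave. The affine fit of such a function has standard deviation at most about $\log n$ times its mean. Whenever an epoch makes the estimate fluctuate, it therefore also creates a downward drift, and the drift dominates. This holds on every path, which is why mixing is not needed.

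### 3.1 Polynomial-time implementation

Suppose that $\Theta$ has a membership oracle. Within its affine hull, suppose that it lies between two known concentric balls whose radii have ratio $\Gamma$. The regression step can then be done by ordinary least squares on samples from $w$.

**Proposition 3.4.** CFM has a randomized implementation that satisfies the bound of Theorem 3.3 with $3/n$ added. It uses a number of arithmetic operations, oracle calls and polynomial-size linear programs that is polynomial in $n,d,H,\log\Gamma$ and the size of the input.

The proof is in Appendix A.4.

## 4 The minimax length of a demonstration

When $d$ is large, the uncorrected estimate has the better guarantee. Put $c_\Theta=1$ for the ball, and $c_\Theta=2\log d$ for the simplex with $d\ge2$.

**Theorem 4.1.** Let $\Theta$ be the ball or the simplex, and let Assumption 2.1 hold. With $U(\theta)=\sum_ir_\theta(s_i,a_i)$, rule (3) has shortfall at most $4(c_\Theta H/n)^{1/3}$.

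The proof is in Appendix A.5.

A single construction matches both upper bounds. Say that $\Theta$ *shatters $k$ points at scale $\delta$* if there are $x_0,\dots,x_k\in\mathcal X$ and, for each $\xi\in\{\pm1\}^k$, a parameter $\theta_\xi\in\Theta$ with
$$\langle\theta_\xi,x_0\rangle=-\tfrac12,\qquad\langle\theta_\xi,x_j\rangle=\delta\xi_j\quad(1\le j\le k).\tag{4}$$

**Theorem 4.2.** Let $H\ge4$ and $\varepsilon\le1/64$. Suppose that $\Theta$ shatters $k\ge2$ points at scale $16\varepsilon$. There is an ergodic MDP satisfying Assumption 2.1 with the following property. If $n\le Hk/(256\varepsilon)$, then every learner has shortfall at least $2\varepsilon$ for some $\theta\in\Theta$ and a deterministic optimal expert.

**Corollary 4.3.** There are absolute constants $c,C>0$ such that the following hold for $H\ge4$.

a) For the ball or the simplex with $d\ge4$, and all $\varepsilon\le1/64$,
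$$c\,\frac H\varepsilon\min\{d,\varepsilon^{-2}\}\le n^*(\Theta,H,\varepsilon)\le C\,\frac H\varepsilon\min\Big\{d\log^3\frac{Hd}\varepsilon,\ c_\Theta\varepsilon^{-2}\Big\}.$$

b) For any compact convex $\Theta\subset\mathbb R^d$ with nonempty interior and $d\ge3$, and all $\varepsilon$ below a threshold depending only on $\Theta$,
$$c\,\frac{Hd}\varepsilon\le n^*(\Theta,H,\varepsilon)\le C\,\frac{Hd}\varepsilon\log^3\frac{Hd}\varepsilon.$$

Both results are proved in Appendix A.6.

**Remark.** For the ball with $d\ge\varepsilon^{-2}$, the length is $\Theta(H/\varepsilon^3)$, with no logarithmic gap. In the hard instances, the true reward has a constant bias. A bound on the span of the true reward alone would therefore give no finite guarantee.

Finally, the dimension in Theorem 3.3 cannot be replaced by the logarithm of the number of candidate rewards.

**Theorem 4.4.** Let $\Theta$ be the simplex in $\mathbb R^M$, with $M\ge16$, $H\ge4$ and $\varepsilon\le1/(32M)$. There is an ergodic MDP satisfying Assumption 2.1 with the following property. If $n\le HM/(4096\varepsilon)$, then every learner has suboptimality at least $2\varepsilon$ for one of the $M$ vertices of $\Theta$ and a deterministic optimal expert.

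The proof is in Appendix A.7. Theorem 3.3 matches this bound up to logarithms.

## 5 Discussion

A span bound is enough to learn from one trajectory, and CFM attains the optimal parametric rate up to logarithms in polynomial time. In high dimension, the absence of a mixing bound costs a factor $1/\varepsilon$ over the classical rate.

Some questions remain. We do not know whether the logarithms in Theorem 3.3 are necessary. Our guarantees are in expectation. For an optimal expert, Markov's inequality converts them to bounds in probability, but we have not obtained logarithmic dependence on the failure probability. We have also assumed throughout that the dynamics are known.

## Appendix A

### A.1 Proof of Lemma 3.1

The objective in (3) is affine in each argument, and both sets are compact and convex. By the minimax theorem, its value is $\max_{\theta'}\{U(\theta')/n-\rho(\theta')\}$. Therefore, for each $\theta$,
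$$U(\theta)/n-\rho^{\hat\pi}_\theta\le\max_{\theta'}\{U(\theta')/n-\rho(\theta')\}.$$
Take expectations. ∎

### A.2 An auxiliary lemma

We use one published tail bound [11, Lemma 5.17]. If $Z$ is a real log-concave random variable with mean zero and variance one, then
$$\Pr(|Z|>x)\le e^{1-x}\qquad(x\ge0).\tag{5}$$
Affine images of log-concave distributions are log-concave. Part (b) below is an analogue of the level-one inequality [20], and part (c) follows from a known entropy bound [4]. We include proofs of all parts.

**Lemma A.1.** Let $w\propto e^{-V}$ on $\Theta$, with $V$ convex and continuous, and let $\bar\theta=\mathbb E_w\theta$.

(a) If $u$ is affine and $\mathrm{sd}_w(u)\le1/2$, then $\log\mathbb E_we^u\le\mathbb E_wu+6\,\mathrm{sd}_w(u)^2$.

(b) If $\psi:\Theta\to[0,B]$ is Borel, then $\mathrm{sd}_w(\Pi_w\psi)\le\Lambda\,\mathbb E_w\psi+B/n$.

(c) $\mathbb E_wV-V(\bar\theta)\le d$.

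(d) If $\max V-\min V\le\omega$ and $u$ is affine, then $\max_\Theta|u|\le9(d+\omega)\|u\|_w$.

*Proof.* (a) By (5), the standardization $Z$ of $u$ satisfies $\mathbb E|Z|^j\le e\,j!$. With $\sigma=\mathrm{sd}_w(u)\le1/2$,
$$\mathbb Ee^{\sigma Z}\le1+e\sum_{j\ge2}\sigma^j\le1+6\sigma^2.$$

(b) We may assume that $\Pi_w\psi$ is not constant. Let $Z$ be its standardization. Since $Z$ is affine, (5) gives
$$\mathrm{sd}_w(\Pi_w\psi)=\mathbb E_w[\psi Z]\le\Lambda\,\mathbb E_w\psi+B\,\mathbb E_w(Z-\Lambda)_+\le\Lambda\,\mathbb E_w\psi+Be^{1-\Lambda}.$$
Finally, $e^{1-\Lambda}=1/n$.

For (c) and (d), fix $\theta_0\in\Theta$ and $\lambda\in(0,1)$, and let $T\theta=(1-\lambda)\theta+\lambda\theta_0$. A change of variables and convexity give, for every Borel set $A\subset\Theta$,
$$w(TA)\ge(1-\lambda)^d\,\mathbb E_w\big[1_A\,e^{\lambda(V-V(\theta_0))}\big].\tag{6}$$

(c) Take $A=\Theta$ and $\theta_0=\bar\theta$. Jensen's inequality yields $\lambda(\mathbb E_wV-V(\bar\theta))\le-d\log(1-\lambda)$. Divide by $\lambda$ and let $\lambda\to0$.

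(d) Let $\bar u$ and $\sigma$ be the mean and standard deviation of $u$. Take $A=\{|u-\bar u|\le2\sigma\}$ and $\lambda=1/(2(d+\omega))$. Then $w(A)\ge3/4$, and (6) gives $w(TA)\ge3/8$. So some $\theta\in A$ has $T\theta\in A$. Now
$$\lambda(u(\theta_0)-\bar u)=(u(T\theta)-\bar u)-(1-\lambda)(u(\theta)-\bar u),$$
so $|u(\theta_0)-\bar u|\le8(d+\omega)\sigma$. Both $|\bar u|$ and $\sigma$ are at most $\|u\|_w$. ∎

### A.3 Proof of Theorem 3.3

Let $\nu$ be the uniform distribution on $\Theta$, and define
$$Y_t(\theta)=U_t(\theta)-t\rho(\theta),\qquad\Phi_t=\log\mathbb E_\nu e^{\eta Y_t}.$$
Each $Y_t$ is concave, so every weight $w$ is log-concave. Also $\Phi_0=0$.

**Step 1: boundedness and unbiasedness.** Put $\omega_t=2\eta\max_\Theta|Y_t|$. In an epoch that starts at $t$, we have $\|f_\cdot(s)\|_w\le2H$. Lemma A.1(d) gives $|f_\theta(s)|\le18H(d+\omega_t)$. For every step $i$ of that epoch,
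$$d+\omega_i\le d+\omega_t+2\eta n\big(2+36H(d+\omega_t)\big)\le(n+1)(d+\omega_t).$$
There are at most $n$ epochs, so
$$\omega_i\le d(n+1)^n\quad\text{for all }i.\tag{7}$$
In particular, all random variables below are bounded.

The function $f$ used at step $i$ is determined before $s_{i+1}$ is read. Thus $Pf_\theta(s_i,a_i)-f_\theta(s_{i+1})$ has conditional mean zero, and
$$\mathbb EU_n(\theta)=n\rho^E_\theta,\qquad\mathbb EY_n(\theta)\ge-2n.\tag{8}$$

**Step 2: an affine upper bound on one epoch.** Fix an epoch with steps $t+1,\dots,t+m$, and write $\Pi=\Pi_w$. Choose $\bar\mu\in\mathcal K$ optimal for $\bar\theta=\mathbb E_w\theta$. Define
$$G(\theta)=\sum_{i=t+1}^{t+m}g_\theta(s_i,a_i),\qquad b(\theta)=h_\theta(s_{t+1})-h_\theta(s_{t+m+1}),\qquad R(\theta)=\rho(\theta)-\langle\theta,\bar\mu\rangle.$$
Then $|b|\le H$ and $0\le R\le2$. Moreover, $\mathbb E_wR=\mathbb E_w\rho-\rho(\bar\theta)$. Lemma A.1(c) with $V=-\eta Y_t$ gives $\eta t\,\mathbb E_wR\le d$. Hence $\mathbb E_wR\le\kappa$.

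Apply $\Pi$ to both sides of (2). It fixes $r_\theta$ and commutes with $P$, so
$$U_{t+m}-U_t=m\Pi\rho-\Pi G+\Pi b+\zeta.$$
Here $\zeta$ is the affine function that collects the regression errors. Assumption 3.2 gives $\|\zeta\|_w\le2m/n\le2$. Since $\Pi\rho-\rho=\Pi R-R\le\Pi R$,
$$Y_{t+m}-Y_t\le u:=\Pi(b-G+mR)+\zeta\quad\text{on }\Theta.\tag{9}$$

**Step 3: the mean and standard deviation of $u$.** Let $L=\mathbb E_wG+m\kappa$. At every step, the running sum in the stopping rule is within $1$ of its exact counterpart. A single step adds at most $H+4$ to the latter. Therefore
$$L\le10H+1+H+4\le16H.$$
In every epoch except possibly the last, we also have $L\ge10H-1$.

Projection preserves means, so
$$\mathbb E_wu\le H+2-L+2m\kappa.$$
This is at most $-6H+2m\kappa$ before the last epoch, and at most $3H+2m\kappa$ in the last.

Apply Lemma A.1(b) to each of the $m$ gaps, with $B=H+2$, and to $R$, with $B=2$. Since $m\le n$,
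$$\mathrm{sd}_w(u)\le H+(\Lambda\,\mathbb E_wG+H+2)+(\Lambda m\kappa+2)+2\le24H\Lambda.$$
By the choice of $\eta$, we have $\eta\,\mathrm{sd}_w(u)\le1/2$ and $6\eta^2\mathrm{sd}_w(u)^2\le6\eta H$.

**Step 4: the potential.** By (9) and Lemma A.1(a),
$$\Phi_{t+m}-\Phi_t=\log\mathbb E_we^{\eta(Y_{t+m}-Y_t)}\le\eta\,\mathbb E_wu+6\eta H.$$
The right side is at most $2\eta m\kappa$, with an additional $9\eta H\le1$ in the last epoch.

We always have $\eta m\kappa\le16\eta H\le1$. For $t\ge1$ we also have $\eta m\kappa\le dm/t$, and hence
$$\eta m\kappa\le d\min\{1,m/t\}\le d\log_2\frac{t+m}t.$$
Summing over the epochs gives, on every path,
$$\Phi_n\le1+2d(1+\log_2n)\le3d\Lambda.\tag{10}$$

**Step 5: from the potential to the maximum.** We use the volume argument of [3]. Let $\theta^\circ$ maximize $Y_n$. The set $(1-\frac1n)\theta^\circ+\frac1n\Theta$ has $\nu$-measure at least $n^{-d}$. Restrict the integral defining $\Phi_n$ to this set. Concavity and Jensen's inequality give
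$$\Phi_n\ge-d\log n+\eta\Big(1-\frac1n\Big)\max_\Theta Y_n+\frac\eta n\,\mathbb E_\nu Y_n.$$
Take expectations and use (8) and (10):
$$\eta\Big(1-\frac1n\Big)\mathbb E\max_\Theta Y_n\le3d\Lambda+d\log n+2\eta\le4d\Lambda.$$
Lemma 3.1 now bounds the shortfall by $4d\Lambda/(\eta(n-1))=2400Hd\Lambda^3/(n-1)$. ∎

### A.4 Proof of Proposition 3.4

We use two standard algorithmic results.

- Given a convex function $V$ on $\Theta$ with oscillation at most $\omega$, one can sample from the density proportional to $e^{-V}$ within total variation $\beta$. The cost is polynomial in $d,\log\Gamma,\log(2+\omega)$ and $1/\beta$ [10, 11].
- Given linear optimization over a rational polytope, the ellipsoid method approximately minimizes a convex function over it and writes the result as a convex combination of vertices. The cost is polynomial in the input size and in the logarithms of the function's range and inverse accuracy [7].

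The value $\rho(\theta)$ is the least $\rho$ for which $\rho+h\ge r_\theta+Ph$ is feasible. The function $h_\theta$ minimizes $\sum_sh(s)$ over the nonnegative solutions at that value. Both are found by linear programming. By (7), sampling from $w$ has polynomial cost as long as Assumption 3.2 has held in earlier epochs.

In each epoch, draw $N$ samples from $w$. Fit $f$ by least squares, and let $\hat g$ be the sample mean of the gaps.

Suppose first that the samples are exact. Let $z(\theta)$ list an orthonormal basis of the affine functions in $L^2(w)$, beginning with the constant function. By (5), its entries have fourth moments at most $24e$. Let $\hat A$ and $\hat y_s$ be the sample means of $zz^\top$ and $z\,h_\theta(s)$, and let $y_s=\mathbb E\hat y_s$. Then $\|y_s\|\le H$, and
$$\mathbb E\|\hat A-I\|_F^2\le\frac{24e(d+1)^2}N,\qquad\mathbb E\|\hat y_s-y_s\|^2\le\frac{H^2(d+1)}N,\qquad\mathrm{Var}\,\hat g(s,a)\le\frac{9H^2}N.$$
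The regression error equals $\|\hat A^{-1}\hat y_s-y_s\|$. It is at most $1/n$ when $\|\hat A-I\|_F\le1/(4nH)$ and $\|\hat y_s-y_s\|\le1/(4n)$.

By Chebyshev's inequality and a union bound, a polynomial $N$ makes Assumption 3.2 fail with probability at most $1/(2n^2)$ per epoch. Approximate sampling with $\beta=1/(2n^2N)$ adds at most the same amount.

Compare this run with an idealized run that replaces any inaccurate estimate by its exact value. Theorem 3.3 applies to the idealized run, and the two runs agree with probability at least $1-1/n$. Gains lie in $[-1,1]$, so their expectations differ by at most $2/n$. A run that exceeds the polynomial budget of the idealized run can be stopped with an arbitrary output.

Finally, (3) is a convex minimization over $\mathcal K$. Linear optimization over $\mathcal K$ is average-reward planning, and evaluating the objective is linear optimization over $\Theta$. By (7) and [7], accuracy $1/n$ has polynomial cost. This adds $1/n$ to the shortfall. ∎

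### A.5 Proof of Theorem 4.1

The shortfall is at most $2$, so we may assume $c_\Theta H\le n$. Divide the trajectory into $\lceil n/m\rceil$ blocks of lengths $m_j\le m$. Let $Z_j$ be the sum of the features in block $j$, and let $\bar Z_j$ be its conditional mean given the earlier blocks.

Taking conditional expectations in (2) gives $\langle\theta,\bar Z_j\rangle\le m_j\rho(\theta)+H$ for all $\theta\in\Theta$. With $D=\sum_j(Z_j-\bar Z_j)$, it follows that
$$\max_\theta\{U(\theta)-n\rho(\theta)\}\le H\lceil n/m\rceil+\max_\theta\langle\theta,D\rangle.$$

For the ball, orthogonality of martingale increments gives $\mathbb E\|D\|_2\le(\sum_jm_j^2)^{1/2}\le\sqrt{nm}$. For the simplex, each coordinate of $D$ is sub-Gaussian with variance proxy $nm$ by Hoeffding's lemma, so $\mathbb E\max_lD_l\le\sqrt{2nm\log d}$.

Lemma 3.1 bounds the shortfall by
$$\frac Hm+\frac Hn+\sqrt{\frac{c_\Theta m}n}.$$
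With $m=\lceil(H^2n/c_\Theta)^{1/3}\rceil$, this is at most $(2+\sqrt2)(c_\Theta H/n)^{1/3}$. ∎

### A.6 Proofs of Theorem 4.2 and Corollary 4.3

**The construction.** Fix $x_0\in\mathcal X$, a number $\lambda\in(0,1/2]$, and nonempty finite sets $W_1,\dots,W_k\subset\frac12\mathcal X$. Put $p=2\lambda/H$ and $q=4/H$.

The states are $k$ *rooms*, and the process starts in room $1$. After action $a$, the room is redrawn uniformly with probability $p_a$, and otherwise it stays the same. Room $j$ offers the following actions.

| Action | Feature | $p_a$ |
|---|---|---|
| work with $x\in W_j$ | $x$ | $p$ |
| replay $x\in W_1\cup\dots\cup W_k$ | $x+\lambda x_0$ | $p$ |
| leave | $x_0$ | $q$ |

All features lie in $\mathcal X$. All transition probabilities are positive, so the MDP is ergodic. The replay actions keep the span small for every $\theta$, even though a visit to a room can last much longer than $H$ steps.

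**Lemma A.2.** This MDP satisfies Assumption 2.1. The optimal gain $\rho(\theta)$ is the unique root $\rho$ of
$$\sum_{j=1}^k\max_a\frac{r_\theta(j,a)-\rho}{p_a}=0,\tag{11}$$
and the actions attaining these maxima are greedy in (1).

*Proof.* The left side of (11) decreases continuously and strictly from $+\infty$ to $-\infty$, so it has a unique root. At that root, let $h(j)$ be the $j$th summand. Since $h$ has mean zero, $Ph(j,a)=(1-p_a)h(j)$. Equation (1) then reads $\max_a\{r_\theta(j,a)-\rho-p_ah(j)\}=0$, which holds by the definition of $h$.

Any replay or leave action can be repeated forever, so its reward is at most $\rho$. A work reward exceeds the corresponding replay reward by at most $\lambda$. Hence $h(j)\le\lambda/p=H/2$. The leave action gives $h(j)\ge-2/q=-H/2$. ∎

**Proof of Theorem 4.2.** Let $\delta=16\varepsilon\le1/4$. Take $W_j=\{\pm x_j/2\}$ and $\lambda=2\delta$, so that $p=4\delta/H$.

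Under $\theta_\xi$, the largest reward is $\delta/2$. The expert earns it at every step by working with $\xi_jx_j/2$ in room $j$. This expert is optimal, and $\rho^E_{\theta_\xi}=\rho(\theta_\xi)=\delta/2$.

Draw $\xi$ uniformly. The sequence of rooms is independent of $\xi$. Call a room *seen* if it occurs among $s_1,\dots,s_n$, and let $v$ be the fraction of rooms seen. Since $np\le k/4$ and $k\ge2$,
$$\mathbb Ev\le(1+np)/k\le3/4.$$

Condition on the data and the learner's randomness, and let $\bar\theta\in\Theta$ be the conditional mean of $\theta_\xi$. By linearity and Fatou's lemma, the conditional expected gain of $\hat\pi$ is at most $\rho(\bar\theta)$.

The signs of unseen rooms remain uniform. Under $\bar\theta$, the best work reward is therefore $\delta/2$ in a seen room and $0$ in an unseen room. Replay earns at most $-\delta/2$, and leaving earns $-1/2$.

Evaluate (11) at $\rho=v\delta/2$. The best work ratio is at least $-\delta/(2p)=-H/8$. The leave ratio is at most $-1/(2q)=-H/8$, and replay is worse than the best work action. So work attains each maximum, and the sum is zero. Thus $\rho(\bar\theta)=v\delta/2$.

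The shortfall averaged over $\xi$ is at least $\frac\delta2(1-\mathbb Ev)\ge\delta/8=2\varepsilon$. ∎

**Proof of Corollary 4.3.** The upper bounds follow from Theorems 3.3 and 4.1. For the lower bounds, we verify (4) with $\delta=16\varepsilon$.

*Ball.* Let $k=\min\{d-1,\lfloor3/(4\delta^2)\rfloor\}$. Take $x_0=-e_d$, $x_j=e_j$ and $\theta_\xi=\frac12e_d+\delta\sum_j\xi_je_j$.

*Simplex.* Let $k$ be the largest power of two not exceeding $\min\{d/2,\delta^{-2}\}$. Let $Q$ be a $k\times k$ Hadamard matrix with rows $Q_j$. Take $x_0=-\frac12\mathbf 1$ and $x_j=(Q_j,-Q_j,0)$.

The vector $y=\delta Q^\top\xi/k$ satisfies $Qy=\delta\xi$ and $\|y\|_1\le\sqrt k\|y\|_2=\delta\sqrt k\le1$. Let $y_+$ and $y_-$ be its positive and negative parts, and set
$$\theta_\xi=(y_++\alpha\mathbf 1,\ y_-+\alpha\mathbf 1,\ 0),\qquad\alpha=\frac{1-\|y\|_1}{2k}.$$

*General $\Theta$.* Choose $x\in\mathcal X$ with $\max_\Theta\langle\theta,x\rangle=1$, and an interior point $\theta^\circ$ with $\langle\theta^\circ,x\rangle\ge1/2$. Put $x_0=-x/(2\langle\theta^\circ,x\rangle)\in\mathcal X$. Let $x_1,\dots,x_{d-1}\in\mathcal X$ be a basis of the orthogonal complement of $\theta^\circ$.

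Together with $x_0$, these vectors form a basis of $\mathbb R^d$, so (4) determines $\theta_\xi$. As $\delta\to0$, every $\theta_\xi$ tends to $\theta^\circ$ and therefore eventually lies in $\Theta$. This gives $k=d-1$. ∎

### A.7 Proof of Theorem 4.4

Use the construction of Appendix A.6 with
$$k=M,\qquad x_0=-\tfrac12\mathbf 1,\qquad W_j=\{-16\varepsilon M e_j\},\qquad\lambda=256\varepsilon.$$
The conditions on $\varepsilon$ and $M$ ensure that $W_j\subset\frac12\mathcal X$ and $\lambda\le1/2$. We have $p=512\varepsilon/H$ and $np\le M/8$.

Under the vertex $e_i$, all rewards are nonpositive, and work earns zero outside room $i$. Consider the policy that works outside room $i$ and replays another room's feature inside it. Its stationary distribution is uniform, so
$$0\ge\rho(e_i)\ge-\frac\lambda{2M}\ge-8\varepsilon.$$
By (11), work is greedy in every room other than $i$. Fix an optimal deterministic expert that works in those rooms.

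Draw $i$ uniformly. Independently, draw the trajectory of the policy that always works, and let $\mathcal V=\{s_1,\dots,s_n\}$. Couple the expert to this trajectory until it first enters room $i$.

Since $\mathbb E|\mathcal V|\le1+np\le3M/16$, Markov's inequality gives $\Pr(|\mathcal V|\le M/2)\ge1/2$. Hence the event
$$\mathcal E=\{|\mathcal V|\le M/2,\ i\notin\mathcal V\}$$
has probability at least $1/4$.

Condition on $\mathcal E$, the always-work trajectory and the learner's randomness. The output $\hat\pi$ is then fixed, and $i$ is uniform on the $M'\ge M/2$ unseen rooms. As before, the conditional expected gain is at most $\rho(\bar\theta)$, where $\bar\theta$ is the uniform vector on those rooms.

Under $\bar\theta$, work earns $0$ in seen rooms and $-16\varepsilon M/M'\ge-32\varepsilon$ in unseen rooms. Replay earns at most $-128\varepsilon$.

Evaluate (11) at $\rho=-16\varepsilon$. Every work ratio is at least $-16\varepsilon/p=-H/32$. The leave ratio is $(-\frac12+16\varepsilon)/q\le-H/16$. So work attains each maximum, and the sum is zero. Thus $\rho(\bar\theta)=-16\varepsilon$.

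The expected suboptimality given $\mathcal E$ is therefore at least $8\varepsilon$. Outside $\mathcal E$, we still have $\rho(e_i)-\rho^{\hat\pi}_{e_i}\ge0$. The suboptimality averaged over $i$ is at least $2\varepsilon$. ∎
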